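\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Aloop}{A^{\mathrm{loop}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\artanh}{artanh}

\title{A sharp convergence threshold for the small-correlation expansion of the inverse Ising problem in the mean-field regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expansion of Sessak and Monasson gives the couplings of an Ising model as a power series in its correlations. It can converge only if the normalized off-diagonal correlation matrix has spectral norm $\Lambda\le1$. We prove a converse, uniformly in the number of spins, for correlations that are individually weak and whose matrix powers obey a row-sum bound. Dense correlations of order $1/N$ and long-range correlations of Kac type are included. For such data the series converges when $\Lambda$ stays below an explicit function $\Lambda_*$ of the largest magnetization. This threshold equals $1$ up to magnetization $0.796\ldots$ and then decreases to zero. Uniform data show that it is optimal at every magnetization. We also give the weights of the diagrams to all orders. At zero magnetization we prove the conjecture that the first $k$-spin correction to the loop couplings has the order $2k-1$ of the doubled loop.
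\end{abstract}

\section{Introduction}

Fitting an Ising model to measured magnetizations $m_i$ and connected correlations $c_{ij}$ is a standard way to infer interactions from data \cite{NZB}. An exact fit requires sums over $2^N$ configurations, so explicit approximations are widely used. Sessak and Monasson \cite{SM}, extending the method of Plefka \cite{Plefka} and of Georges and Yedidia \cite{GY}, expanded the couplings in powers of the $c_{ij}$. They reached order three for general magnetizations and, through a numerical fit of the coefficients, order seven at zero magnetization. They also summed the loop diagrams and the two-spin diagrams.

Several questions remain from that work. A necessary condition for convergence is stated there, namely that the largest eigenvalue of the normalized correlation matrix be below one, but no sufficient condition is given. No rule is given for the weight of a general diagram. Finally, it is conjectured that at zero magnetization the lowest correction to the loops on $k$ spins is the loop with all links doubled.

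Our main purpose is to determine when the series converges in the mean-field regime, where each spin is weakly correlated with many others. Theorem~\ref{main} proves convergence up to an explicit threshold $\Lambda_*$, with error bounds independent of $N$. It assumes that the rows of the correlation matrix have small Euclidean norm and that the row norms of its powers are summable. For dense and Kac-type data with all $|m_i|\le0.796$, the eigenvalue condition of \cite{SM}, applied to the eigenvalue of largest modulus, turns out to be asymptotically sufficient as well as necessary (Corollary~\ref{kac}). For stronger magnetizations it is not sufficient, and $\Lambda_*<1$ is the exact limiting threshold for uniform data (Theorem~\ref{cw}). Theorem~\ref{diag} settles the order of the first $k$-spin correction and gives its coefficients at zero magnetization.

The formal expansion has been developed further in \cite{AB,CM,JR}. The closest work on its structure is that of K\"uhn and van Wijland \cite{KW}, who construct the diagrams iteratively, and of K\"uhn \cite{Kuhn}, who studies the loops and their dominance for correlations of order $1/N$. General maximum-entropy distributions were expanded over trees in \cite{STZ}; our Proposition~\ref{trees} is a variant of that idea. Convergence near zero at fixed $N$ follows from the implicit function theorem, see also \cite{Sessak}. Rigorous inversions in large systems are known for dilute gases \cite{Koralov}, and \cite{FKT} proves convergence of an expansion that uses correlation functions of all orders. These are perturbative results and do not locate a threshold.

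For the direct problem, Barvinok and Barvinok \cite{BB} exclude zeros of the partition function for nearly real couplings with absolute row sums below one. Yi \cite{Yi} proves the Gaussian approximation for real couplings of order $1/N$ in zero field under a one-sided spectral condition. We need couplings whose row sums and imaginary parts may both be large, at non-zero magnetization. We treat them by a maximum principle in the complex fields.

Section~\ref{setup} defines the expansion. Section~\ref{conv} establishes convergence, and Section~\ref{sharp} shows that the threshold is sharp. Section~\ref{beyond} deals with the diagrams other than loops. The longer technical arguments are in the Appendices.

\section{The small $c$ expansion to all orders}\label{setup}

\subsection{Normalized variables}

Fix $m_1,\dots,m_N\in(-1,1)$, and let $\E$ be the average over independent spins $\sigma_i=\pm1$ with these means. Put
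\[
L_i=1-m_i^2,\qquad x_i=\frac{\sigma_i-m_i}{\sqrt{L_i}},\qquad \alpha_i=-\frac{2m_i}{\sqrt{L_i}},\qquad\text{so that}\quad x_i^2=1+\alpha_ix_i .
\]
The products $x_B=\prod_{i\in B}x_i$ form an orthonormal basis for $\E$. The correlations are collected in the symmetric matrix $M_{ij}=c_{ij}/\sqrt{L_iL_j}$, with $M_{ii}=0$. For a symmetric matrix $A$ with zero diagonal and a vector $u$, possibly complex, let
\[
Z(A,u)=\E\exp\left(\tfrac12x^TAx+u\cdot x\right).
\]
The dot product is bilinear. When $Z\neq0$ we write $\av{\cdot}$ for the corresponding normalized average. This is the Ising model with couplings and fields
\[
J_{ij}=\frac{A_{ij}}{\sqrt{L_iL_j}},\qquad h_i=\artanh m_i+\frac{u_i}{\sqrt{L_i}}-\sum_jJ_{ij}m_j .
\]
The inverse problem is to solve
\begin{equation}\label{inv}
\av{x_i}=0,\qquad \av{x_ix_j}=M_{ij}\quad(i\ne j).
\end{equation}
The covariance matrix of $x$ is then $I+M$. The Jacobian of the left sides at $(A,u)=0$ is the identity. Hence there is a unique analytic solution $A(M),u(M)$ near $M=0$ that vanishes there. Its entropy satisfies
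\begin{equation}\label{entropy}
S(M)=S(0)+\log Z(A,u)-\sum_{i<j}A_{ij}M_{ij},\qquad \frac{\partial S}{\partial M_{ij}}=-A_{ij}.
\end{equation}
The expansion of \cite{SM} consists of the Taylor series in $\beta$ of $A(\beta M)$, $u(\beta M)$ and $S(\beta M)$. We denote by $\rho(M)$ the radius of convergence of the first one. The loop diagrams contribute $\frac12\log\det(I+M)$ to the entropy and
\[
\Aloop=\off\left[M(I+M)^{-1}\right]
\]
to the couplings, where $\off$ sets the diagonal to zero.

\subsection{Weights of the diagrams}

A \emph{diagram} $\Gamma$ has $n_{ij}\ge0$ links between each pair of distinct sites. Its sites are those touched by a link. It stands for the monomial $\prod_{i<j}M_{ij}^{n_{ij}}/n_{ij}!$, and its \emph{weight} in a power series is the coefficient of this monomial, that is, the corresponding derivative at $0$.

Let $e_1,\dots,e_n$ be sets of one or two sites. Consider trees with $n$ numbered leaves whose other vertices, called nodes, have degree at least three. For $n=2$ take a single node of degree two. The line ending at leaf $r$ carries $e_r$, and each line between two nodes carries a set of at least three sites. A node whose lines carry $B_1,\dots,B_k$ has the value
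\[
-(k-2)!\;\E[x_{B_1}\cdots x_{B_k}].
\]
This average factorizes over sites, and $\E x_i^{p+2}=\alpha_i\E x_i^{p+1}+\E x_i^p$. Let $T(e_1,\dots,e_n)$ be $(-1)^n$ times the sum, over all trees and sets, of the product of the values of the nodes. Since $\E x_i=0$, only sites of $e_1\cup\dots\cup e_n$ occur in non-zero terms.

\begin{proposition}\label{trees}
The diagram with links $e_1,\dots,e_n$ has weight $-T(\{i,j\},e_1,\dots,e_n)$ in $A_{ij}$ and $-T(\{i\},e_1,\dots,e_n)$ in $u_i$. For $n\ge2$ it has weight $T(e_1,\dots,e_n)$ in $S$.
\end{proposition}

\begin{proof}
Let $1+f$ be the density of the solution with respect to $\E$, and let $\Pi$ be the projection on the span of the $x_B$ with $|B|\ge3$. Then $f=\sum_eM_ex_e+\Pi f$ and $\Pi\log(1+f)=0$. Moreover $\E[x_e\log(1+f)]$ equals $A_{ij}$ for $e=\{i,j\}$ and $u_i$ for $e=\{i\}$.

Let a subscript $V\subseteq\{1,\dots,n\}$ denote the derivative at $0$ in the variables $M_{e_r}$, $r\in V$. By the chain rule,
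\[
(\log(1+f))_V=f_V-Q_V,\qquad Q_V=\sum_\pi(-1)^{|\pi|}(|\pi|-1)!\prod_{V'\in\pi}f_{V'},
\]
where $\pi$ runs over the partitions of $V$ into at least two blocks. Thus $f_{\{r\}}=x_{e_r}$, which settles $n=1$. For $|V|\ge2$ we get $f_V=\Pi Q_V$, and the required weight is $-\E[x_eQ_V]$. Iterate, expanding each $\Pi$ in the basis $x_B$. This produces the trees above, rooted at the leaf carrying $e$. A node with $p$ children comes with the factor $(-1)^p(p-1)!$, and the sum of $p$ over a tree with $\nu$ nodes is $n+\nu-1$. This gives the stated sign. The formula for $S$ follows from (\ref{entropy}).
\end{proof}

For example, the triangle has a single tree and weight $1$ in $S$. The square receives $-2$ from the tree with one node and $+1$ from the tree that pairs opposite sides. Both totals agree with \cite{SM}.

\section{Convergence for general magnetizations}\label{conv}

\subsection{The threshold}

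We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and set
\[
\|M\|_\infty=\max_i\sum_j|M_{ij}|,\qquad \gamma(M)=\max_i\Big(\sum_j|M_{ij}|^2\Big)^{1/2}.
\]
For symmetric matrices $\gamma(M)\le\|M\|\le\|M\|_\infty$. Also $\gamma(M)^2\le\|M\|_\infty\max_{i,j}|M_{ij}|$, so $\gamma(M)$ is small when row sums are bounded and entries are small. Define
\begin{equation}\label{threshold}
s(m)=\frac{m}{(1-m^2)\artanh m},\qquad \Lambda_*(m)=\min\left\{1,\frac1{s(m)-1}\right\},
\end{equation}
with $s(0)=\Lambda_*(0)=1$. The function $s$ increases with $|m|$, because $1/s(m)=1-\sum_{n\ge1}2m^{2n}/(4n^2-1)$. So $\Lambda_*(m)=1$ exactly when $|m|\le m_*$, where $m_*=0.796\ldots$ solves $s(m_*)=2$. Beyond this point, $\Lambda_*(0.9)\simeq0.45$ and $\Lambda_*(0.99)\simeq0.056$.

\begin{theorem}\label{main}
Fix $0\le\bar m<1$, $0<\lambda<\Lambda_*(\bar m)$ and $R>1$. There are $\gamma_0,C>0$, depending only on these three numbers, with the following property. Let $N$ be arbitrary, let $|m_i|\le\bar m$ for all $i$, and let $M$ be a real or complex symmetric matrix with zero diagonal such that
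\begin{equation}\label{hyp}
\|M\|<\lambda,\qquad \sum_{n\ge0}\|M^n\|_\infty<R,\qquad \gamma(M)<\gamma_0 .
\end{equation}
Then the series for the couplings, the fields and the entropy converge for $|\beta|\le1$. Their sums at $\beta=1$ solve (\ref{inv}), and
\begin{equation}\label{err}
\|A-\Aloop\|_\infty+\|u\|_\infty\le C\gamma(M)^2 .
\end{equation}
If $rM$ also satisfies (\ref{hyp}) for some $r>1$, the term of order $n$ in $A-\Aloop$ has norm $\|\cdot\|_\infty$ at most $C\gamma(M)^2r^{2-n}$.

With $R=1/(1-\lambda)$, the theorem applies whenever $\|M\|_\infty<\lambda$ and $\gamma(M)<\gamma_0$. In that case the sums over individual diagrams converge absolutely.
\end{theorem}

\subsection{The direct problem at complex couplings}

As $\beta$ ranges over the unit disc, $\beta/(1+\beta)$ ranges over the whole half-plane $\re z<\frac12$. We therefore need to control the Ising model under a bound on the real part of $A$ that allows $A$ itself to be large. Real parts of matrices are taken entrywise. Write $\mu=\av{x}$, and let $G=\partial\mu/\partial u$ be the covariance matrix. The following fact is proved in Appendices~\ref{appcav} and~\ref{appzero}.

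\begin{proposition}\label{direct}
Fix $0\le\bar m<1$, $\delta>0$ and $R\ge1$, and put $s=s(\bar m)$. There are $\gamma_1,C>0$ such that the following holds for all $N$, all $|m_i|\le\bar m$ and all $0<\gamma\le\gamma_1$. Let $A$ be complex symmetric with zero diagonal, and suppose
\[
\re A\preceq(1/s-2\delta)I,\quad \|A\|_\infty\le R,\quad \|(I-A)^{-1}\|_\infty\le R,\quad \gamma(A)\le\gamma .
\]
Then for $\|u\|_\infty\le\gamma$ we have $Z(A,u)\ne0$, the matrix $G$ is invertible, $\|G\|_\infty\le C$, and
\[
\|u-(I-A)\mu\|_\infty+\|\off(A+G^{-1})\|_\infty\le C\gamma^2 .
\]
\end{proposition}

\subsection{Inversion: proof of Theorem~\ref{main}}

For $0<\gamma\le\gamma_0$, let $\mathcal D_\gamma$ be the set of complex $M$ satisfying (\ref{hyp}) with $\gamma$ in place of $\gamma_0$. It is open and stable under multiplication by $|\beta|\le1$. We construct a holomorphic solution of (\ref{inv}) on $\mathcal D_\gamma$. All constants depend only on $\bar m,\lambda,R$.

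Put $A_0=I-(I+M)^{-1}=M-M(I+M)^{-1}M$. Then
\[
\|A_0\|_\infty\le1+R,\quad \|(I-A_0)^{-1}\|_\infty\le R,\quad \gamma(A_0)\le\frac{\gamma}{1-\lambda},\quad |(A_0)_{ii}|\le\frac{\gamma^2}{1-\lambda}.
\]
For a real vector $a$ and $z=(I+M)^{-1}a$ we have
\[
(1+\lambda)\re(z^*a)-\|a\|^2=\lambda\|z\|^2-(1-\lambda)\re(z^*Mz)-\|Mz\|^2\ge0 .
\]
Hence $\re A_0\preceq\frac{\lambda}{1+\lambda}I$. The assumption $\lambda<\Lambda_*(\bar m)$ gives $\frac\lambda{1+\lambda}<1/s(\bar m)$.

We look for $A=\off(A_0)+\Sigma$, with $\Sigma$ symmetric and of zero diagonal. Let $\mathcal B$ be the ball $\max(\|\Sigma\|_\infty,\|u\|_\infty)<\gamma$. On $\mathcal B$, both $\|A-A_0\|_\infty$ and $\gamma(A)$ are $O(\gamma)$. For small $\gamma_0$, Proposition~\ref{direct} therefore applies with $3\delta=1/s-\lambda/(1+\lambda)$, with $2R+2$ in place of $R$, and with a fixed multiple of $\gamma$. So
\[
\mathcal T_M(\Sigma,u)=\big(\off(A+G^{-1}),\ u-(I-A)\mu\big)
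\]
is holomorphic on $\mathcal D_\gamma\times\mathcal B$ and has norm at most $C\gamma^2$. By Cauchy's estimate, its derivative in $(\Sigma,u)$ has norm at most $2C\gamma$ on the closed ball of radius $\gamma/2$. For small $\gamma_0$ it is thus a contraction of that ball. Its iterates from $0$ converge uniformly in $M$ to a fixed point, which is holomorphic in $M$ and has norm at most $C\gamma^2$.

At the fixed point $\mu=0$, so $G_{ii}=1$. Also $G^{-1}=(I+M)^{-1}+\Delta$ for a diagonal matrix $\Delta$. The diagonal of the identity $I+M-G=(I+M)\Delta G$ reads
\[
\Delta_{ii}+\sum_{j\ne i}M_{ij}\Delta_{jj}G_{ji}=0 .
\]
Since $\gamma\|G\|_\infty<1$, this forces $\Delta=0$. Hence $G=I+M$, and (\ref{inv}) holds.

For $M=0$ the fixed point is $0$, so this solution extends the local one of Section~\ref{setup}. Its restriction to $\beta M$ is holomorphic on a neighbourhood of $|\beta|\le1$. This proves convergence for $A$ and $u$, and for $S$ by (\ref{entropy}). Letting $\gamma\downarrow\gamma(M)$ gives (\ref{err}). Cauchy's estimate on $|\beta|=r$ gives the bound on the term of order $n$. Finally, every point of the set $\{\|M\|_\infty<\lambda,\ \gamma(M)<\gamma_0\}$ lies in an open polydisc centred at $0$ and contained in that set. The multivariate Taylor series converges absolutely there. \qed

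\section{Sharpness of the threshold}\label{sharp}

\subsection{The necessary condition}

We first prove the condition noted in \cite{SM}, since the argument is used again below.

\begin{lemma}\label{upper}
Let $M\ne0$ be real. For real $|\beta|<\rho(M)$, the couplings $A(\beta M)$ and suitable real fields solve (\ref{inv}) for $\beta M$. In particular $\rho(M)\le1/\|M\|$.
\end{lemma}

\begin{proof}
For real $A$, the function $u\mapsto\log Z(A,u)$ is coercive and has a positive definite Hessian. So the equation $\mu=0$ has a unique real solution, which is real analytic in $A$. The resulting covariance is real analytic on $(-\rho(M),\rho(M))$. It equals $I+\beta M$ near $0$, hence on the whole interval, and it is positive definite.
\end{proof}

\subsection{Application to dense and Kac-type correlations}

Since $\rho(tM)=\rho(M)/t$ for $t>0$, we normalize $\|M\|=1$.

\begin{corollary}\label{kac}
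Fix $d$, $K$ and $\bar m<1$. Let the sites be distinct points of $\mathbb Z^d$, let $|m_i|\le\bar m$, and let $M$ be real with
\[
\|M\|=1,\qquad |M_{ij}|\le K\ell^{-d}e^{-|i-j|/\ell}.
\]
Then $\Lambda_*(\bar m)-o(1)\le\rho(M)\le1$ as $\ell\to\infty$, uniformly in $N$ and in the data. In particular $\rho(M)\to1$ if $\bar m\le m_*$. The same holds as $N\to\infty$ if the bound on the entries is replaced by $|M_{ij}|\le K/N$.
\end{corollary}

\begin{proof}
For $n\ge1$, the rows of $M^n$ have Euclidean norm at most $\gamma(M)=O(\ell^{-d/2})$. The norm $\max_i\sum_j|M_{ij}|e^{|i-j|/2\ell}$ is submultiplicative, and for $\ell\ge1$ it is at most $e^{D/2}$ for some $D=D(d,K)\ge1$. So the entries of a row of $M^n$ with $|i-j|>Dn\ell$ have absolute sum at most $1$. By Cauchy--Schwarz the others have absolute sum $O(n^{d/2})$. Thus $\sum_nr^n\|M^n\|_\infty$ is uniformly bounded for each $r<1$, and Theorem~\ref{main} applies to $rM$ when $r<\Lambda_*(\bar m)$ and $\ell$ is large. The upper bound is Lemma~\ref{upper}. For the last assertion take $d=1$ and $\ell=N$, and replace $K$ by $eK$.
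\end{proof}

\subsection{Application to the Curie--Weiss model}

\begin{theorem}\label{cw}
Let $m_i=m\in(-1,1)$ for all $i$, and $M_{ij}=1/(N-1)$ for $i\ne j$, so that $\|M\|=1$. Then $\rho(M)\to\Lambda_*(m)$ as $N\to\infty$. Hence, for every $\bar m$, the number $\Lambda_*(\bar m)$ in Theorem~\ref{main} cannot be increased.
\end{theorem}

For $|m|>m_*$ the obstruction is phase coexistence. Turning it into a singularity at finite $N$ requires an a priori bound on the coupling in the complex plane.

\begin{proof}
By Corollary~\ref{kac} and spin flip, it remains to prove the upper bound for $m>m_*$. Suppose that $\rho(M)\ge r_3$ for infinitely many $N$, where $\Lambda_*<r_3<1$, and fix $r_2\in(\Lambda_*,r_3)$. By symmetry all couplings equal one function $J(\beta)$, holomorphic for $|\beta|<r_3$. Put $L=1-m^2$ and
\[
E_N(\beta)=NLJ(\beta)-\frac{\beta}{1+\beta}.
\]
The eigenvalues of $M$ are $1$ and $-1/(N-1)$. So (\ref{err}) gives $E_N=O(1/N)$ on each disc $|\beta|\le r_0<\Lambda_*$.

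We claim that $E_N=O(N^2)$ on $|\beta|\le r_2$. The number $k$ of up spins has weights $\binom Nkq^{k(k-1)/2}z^k$, where $q=e^{4J}$ and $z$ depends on the field. Regard $q$ and $z$ as germs at $\beta=0$; the germ $q$ is not constant. The condition on the mean is
\[
\sum_{k=0}^N\binom Nk\Big(k-\frac{N(1+m)}2\Big)q^{k(k-1)/2}z^k=0 .
\]
Thus $z$ is algebraic of degree at most $N$ over $\mathbb C(q)$. The variance of $k$ is $NL(1+\beta)/4$, so $\beta\in\mathbb C(q,z)$. Hence there is a non-zero polynomial $P$, of degree at most $N$ in its second variable, with $P(q(\beta),\beta)=0$ near $0$, and therefore for all $|\beta|<r_3$. It follows that $q$ takes all but finitely many values at most $N$ times. So the image of $4J$ contains no disc of radius $\pi(N+1)$. By Bloch's theorem, for each $|\beta|\le r_2$ this image contains a disc of radius $c(r_3-r_2)|J'(\beta)|$, with $c>0$ an absolute constant. Thus $J'=O(N)$ on $|\beta|\le r_2$, which proves the claim.

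Choose $r_0$ so close to $\Lambda_*$ that $r_1=r_0^{3/4}r_2^{1/4}>\Lambda_*$. Hadamard's three-circles theorem gives $E_N(r_1)=O(N^{-1/4})$. Therefore
\[
NJ(r_1)\longrightarrow J_0=\frac{r_1}{L(1+r_1)}>\frac1{Ls(m)}=\frac{\artanh m}{m}.
\]
By Lemma~\ref{upper}, there is a real field $h$, uniform by symmetry, for which $t=(2k-N)/N$ has mean $m$ and variance $L(1+r_1)/N$. Since $m>0$, we have $h>0$. The probabilities $p_k$ satisfy
\[
\frac{p_{k+1}}{p_k}=\frac{N-k}{k+1}\,e^{2J(2k-N+1)+2h}\ge\exp\big(2J_0t-2\artanh t+o(1)\big)\ge1
\]
for $|t-m|\le\varepsilon$, if $\varepsilon>0$ is small and $N$ is large. So the event $|t-m|\le\varepsilon/4$ is no more likely than the disjoint event $\varepsilon/4<t-m\le\varepsilon$. This contradicts Chebyshev's inequality.
\end{proof}

\section{Further results on the diagrams beyond the loops}\label{beyond}

Let $\Phi(M)=S(M)-S(0)-\frac12\log\det(I+M)$, so that $A_{ij}-\Aloop_{ij}=-\partial\Phi/\partial M_{ij}$. A diagram is \emph{$p$-edge-connected} if every partition of its sites into two non-empty parts is crossed by at least $p$ links. Part (a) below is the analogue for discrete spins of two-particle irreducibility in field theory \cite{DM}; related cancellations appear in \cite{KW}.

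\begin{theorem}\label{diag}
\begin{itemize}
\item[(a)] Only $3$-edge-connected diagrams have non-zero weight in $\Phi$. If all $m_i=0$, only $4$-edge-connected ones do.
\item[(b)] Let $d_i=3$ if $m_i\ne0$ and $d_i=4$ if $m_i=0$. A $3$-edge-connected diagram in which every site $i$ has degree $d_i$ has weight $\prod_{d_i=3}\alpha_i\prod_{d_i=4}(-2)$ in $\Phi$, the products running over its sites.
\item[(c)] Let $3\le k\le N$. The lowest order of a term on exactly $k$ spins in $A-\Aloop$ is $2k-1$ at zero magnetization, and $\lceil3k/2\rceil-1$ for generic magnetizations.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Split the sites into $U$ and $V$. Let $X=M_{UV}$, $C_U=I+M_{UU}$ and $C_V=I+M_{VV}$. At $X=0$ the solution is a product measure, so $\Phi=\Phi(M_{UU})+\Phi(M_{VV})$. The Jacobian of (\ref{inv}) is the covariance matrix of the observables $x_i$ and $x_ix_j$. At $X=0$, the observables $x_ix_j$ with $i\in U$, $j\in V$ have covariance $C_U\otimes C_V$. They are uncorrelated with all the others, because $\av x=0$. Hence $A_{UV}=C_U^{-1}XC_V^{-1}+O(X^2)$. The block $\Aloop_{UV}=-[(I+M)^{-1}]_{UV}$ has the same expansion. Therefore
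\[
\Phi(M)=\Phi(M_{UU})+\Phi(M_{VV})+O(X^3).
\]
At zero magnetization, flipping the spins of $U$ shows that $\Phi$ is even in $X$. The remainder is then $O(X^4)$.

(b) See Appendix~\ref{appmin}.

(c) By (a), every site of a contributing diagram has degree at least $4$ at zero magnetization, and at least $3$ in general. This gives the lower bounds. The doubled loop attains the first, by (b). For the second, take a $3$-edge-connected diagram with all degrees equal to $3$, except for one degree $4$ when $k$ is odd. For $k=3$ use a triangle with two doubled sides, and for $k\ge4$ use Harary's graph \cite{Harary}. Its weight is a polynomial in the $\alpha_i$ by Proposition~\ref{trees}, and this polynomial is non-zero by (b).
\end{proof}

At zero magnetization the doubled loop thus contributes $(-1)^kc_{12}^2c_{23}^2\cdots c_{k1}^2$ to $\Phi$, for every $k\ge3$. It has the lowest possible order, as conjectured in \cite{SM}, but in general it shares that order with other diagrams. For instance, the complete graph on five spins contributes $-32\prod_{i<j}c_{ij}$.

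\section{Perspectives}

The row-sum condition in (\ref{hyp}) excludes the Sherrington--Kirkpatrick model at fixed temperature, where absolute row sums grow like $\sqrt N$. We do not know whether Theorem~\ref{main} holds with the same threshold under the other two conditions alone. For unequal magnetizations exceeding $m_*$, our threshold is optimal in the worst case, and the radius for given data may be larger. It would also be useful to know whether a change of the expansion variable gives a convergent series for large positive eigenvalues of $M$, which occur in ferromagnets near criticality.

\appendix

\section{A cavity equation for complex weights}\label{appcav}

Assume $|m_i|\le\bar m$. The variable $x_i$ takes two values $x^+>0>x^-$ with probabilities $p^\pm$. Their difference $\omega_i=x^+-x^-$ is at least $2$ and is bounded in terms of $\bar m$. Put $\psi_i(y)=\E e^{yx_i}$ and $g_i=\psi_i'/\psi_i$. Both $|\psi_i|$ and $g_i$ have period $2\pi\ii/\omega_i$, and $g_i(y)=y+O(y^2)$ near $0$. The equation $g_i(y)=\mu$ is equivalent to $e^{\omega_iy}=(1-\mu/x^-)/(1-\mu/x^+)$. So for small $\mu$,
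\begin{equation}\label{ginv}
g_i(y)=\mu\ \text{ and }\ |\im y|\le\pi/\omega_i\quad\Longrightarrow\quad y=\mu+O(\mu^2).
\end{equation}
The Kearns--Saul inequality \cite{KS,BK} states that $\E e^{t(\sigma_i-m_i)}\le\exp\big(m_it^2/(2\artanh m_i)\big)$ for real $t$. With $s=s(\bar m)$ it gives
\begin{equation}\label{ks}
|\psi_i(y)|\le\exp\left(\tfrac12s(\re y)^2\right)\qquad(y\in\mathbb C).
\end{equation}

The next lemma is a complex version of the cavity argument \cite{MPV}. Write $H_i=(Ax)_i$.

\begin{lemma}\label{cavity}
Let $Z(A,u)\neq0$. Suppose that for some $c\in\mathbb C$,
\[
\left|\av{e^{\zeta x_i+z(H_i-c)}}\right|\le K\qquad\text{for all }|\zeta|\le r,\ |z|\le1/\varepsilon .
\]
If $\varepsilon$ is small enough, then $\mu_i=g_i(y_i)$ for some $y_i=u_i+(A\mu)_i+O(\varepsilon^2)$ with $\psi_i(y_i)\neq0$. The required smallness and the implied constant depend only on $\bar m,K,r$.
\end{lemma}

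\begin{proof}
Let $F_\pm(z)=\av{\mathbf 1_{x_i=x^\pm}\,e^{z(H_i-c)}}$. The indicators are affine in $x_i$, so Cauchy's estimate in $\zeta$ bounds $|F_\pm|$ by a constant $K'$ on $|z|\le1/\varepsilon$. Summing over the other spins gives
\[
F_\pm(z)=p^\pm e^{x^\pm u_i-zc}\,W(z+x^\pm).
\]
Here $W(z)$ is the partition function without spin $i$ and with the extra term $zH_i$ in the exponent, divided by $Z(A,u)$.

Since $F_+(0)+F_-(0)=1$, one of the two functions, say $F$, has $|F(0)|\ge\frac12$. By the Schwarz lemma, $|F(z)/F(0)-1|\le\frac12$ for $|z|\le1/(8K'\varepsilon)$. Cauchy's estimate then gives $(\log F)''=O(\varepsilon^2)$ for $|z|\le\omega_i$. Thus $w=\log W$ is defined near $[x^-,x^+]$, and $w''=O(\varepsilon^2)$ on that segment. Set
\[
y_i=u_i+\frac{w(x^+)-w(x^-)}{\omega_i}.
\]
Then $F_+(0)/F_-(0)=(p^+/p^-)e^{\omega_iy_i}$. Together with $F_+(0)+F_-(0)=1$, this gives $\psi_i(y_i)\ne0$ and $\mu_i=g_i(y_i)$. Finally,
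\[
(A\mu)_i=\av{H_i}=F_+(0)w'(x^+)+F_-(0)w'(x^-)=y_i-u_i+O(\varepsilon^2).\qedhere
\]
\end{proof}

\section{Absence of zeros: proof of Proposition~\ref{direct}}\label{appzero}

We compare $\log|Z|$ with a test function and examine a point where the difference is largest, as one does for viscosity solutions \cite{CIL}. At such a point the hypothesis of Lemma~\ref{cavity} holds automatically.

Put $B=\re A$, $\kappa=1/s-\delta$ and $P=(\kappa I-B)^{-1}$. As $B$ has zero trace, $\delta\le\kappa<1$. Also $0\prec P\preceq\delta^{-1}I$. Let $\tau>0$ be small, and assume $\gamma\le\tau$ and $\|u\|_\infty\le\tau^2$. Until $\tau$ is fixed below, implied constants depend only on $\bar m,\delta,R$. The identity $P=\kappa^{-1}I+\kappa^{-2}B+\kappa^{-2}BPB$ gives
\begin{equation}\label{pii}
P_{ii}=1/\kappa+O(\tau^2).
\end{equation}
Consider the function
\[
\mathcal F(v)=|Z(A,u+v)|\,\exp\left(-\tfrac12(\re v)^TP\re v-\tau\|v\|_1\right),\qquad v\in\mathbb C^N .
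\]
It is continuous and not identically zero. It tends to zero at infinity, since $\log|Z|$ is bounded above by an affine function of $\|\re v\|_1$. Let $v$ be a global maximum. We show that $v=0$.

\subsection{The cavity equation at the maximum}

Take averages at the field $u+v$, and put $a=P\re v\in\mathbb R^N$. The inequality $\mathcal F(v+w)\le\mathcal F(v)$ implies
\begin{equation}\label{mgf}
\left|\av{e^{w\cdot(x-a)}}\right|\le\exp\left(\tfrac12(\re w)^TP\re w+\tau\|w\|_1\right)\qquad(w\in\mathbb C^N).
\end{equation}
Since $|Z|$ has period $2\pi\ii/\omega_i$ in $v_i$, maximality also gives $|\im v_i|\le\pi/\omega_i$.

Let $\mathbf e_i$ be the $i$th basis vector and take $w=\zeta\mathbf e_i$. Letting $\zeta\to0$ in every direction gives
\begin{equation}\label{mua}
|\mu_i-a_i|\le\tau .
\end{equation}
Cauchy's estimate on $|\zeta|\le1$ shows that
\[
\av{(x_i-a_i)^2}=1+\alpha_i\mu_i-\mu_i^2+(\mu_i-a_i)^2=O(1).
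\]
So $\mu_i$ and $a_i$ are $O(1)$. Next take $w=\zeta\mathbf e_i+zA\mathbf e_i$ with $|\zeta|\le1$ and $|z|\le1/\tau$. Then $\|w\|^2\le2$ and $\tau\|w\|_1\le1+R$. By (\ref{mgf}), Lemma~\ref{cavity} applies with $c=(Aa)_i$ and $\varepsilon=\tau$. For every $i$ we obtain
\begin{equation}\label{mf}
\mu_i=g_i(y_i),\qquad y_i=v_i+(A\mu)_i+O(\tau^2).
\end{equation}

\subsection{The effective fields are small}

Fix $i$ and put $t=\re y_i$. Since $\re v=(\kappa I-B)a$, equations (\ref{mua}) and (\ref{mf}) give
\begin{equation}\label{ta}
t=\kappa a_i+O(\tau).
\end{equation}
Let $\tilde y$ be congruent to $y_i$ modulo $2\pi\ii/\omega_i$, with $|\im\tilde y|\le\pi/\omega_i$. Every function of $x_i$ is affine, and $\mu_i=g_i(\tilde y)$. Hence $\av{e^{\zeta x_i}}=\psi_i(\tilde y+\zeta)/\psi_i(\tilde y)$. Choose $\zeta=-\tilde y$ and use (\ref{ks}) and (\ref{mgf}):
\[
e^{-st^2/2}\le\frac1{|\psi_i(\tilde y)|}\le\exp\left(-a_it+\tfrac12P_{ii}t^2+\tau|\tilde y|\right).
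\]
By (\ref{pii}) and (\ref{ta}), this says that $(1/\kappa-s-O(\tau^2))\,t^2\le O(\tau)|\tilde y|$. As $1/\kappa-s\ge\delta$, for small $\tau$ we get
\begin{equation}\label{tt}
t^2=O(\tau|\tilde y|).
\end{equation}
Since $|\tilde y|\le|t|+\pi/2$, it follows first that $t=O(\sqrt\tau)$. Then $\mu_i=t/\kappa+O(\tau)$ is small, and (\ref{ginv}) gives $\tilde y=O(|t|+\tau)$. A second use of (\ref{tt}) shows that $t$, $\mu_i$ and $\tilde y$ are all $O(\tau)$.

This holds at every site. So (\ref{mf}) gives $|\im y_i|\le\pi/\omega_i+O(\tau)$, which forces $y_i=\tilde y$. By (\ref{ginv}), $y_i=\mu_i+O(\tau^2)$. Insert this in (\ref{mf}) and use the bound on $(I-A)^{-1}$:
\begin{equation}\label{lin}
\|\mu-(I-A)^{-1}v\|_\infty=O(\tau^2).
\end{equation}

\subsection{The maximum is at the origin}

The derivative of $\log\mathcal F(\theta v)$ in the real variable $\theta$ vanishes at $\theta=1$. Thus
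\begin{equation}\label{ray}
\re(v\cdot\mu)=(\re v)^TP\re v+\tau\|v\|_1 .
\end{equation}
Write $U=I-B\succeq P^{-1}$ and $(I-A)^{-1}v=\xi+\ii\eta$, with $\xi,\eta$ real. Expanding $v=(I-A)(\xi+\ii\eta)$ gives
\[
\re\left(v^T(I-A)^{-1}v\right)=2\xi\cdot\re v-\xi^TU\xi-\eta^TU\eta\le(\re v)^TU^{-1}\re v\le(\re v)^TP\re v .
\]
With (\ref{lin}) and (\ref{ray}) this yields $\tau\|v\|_1\le O(\tau^2)\|v\|_1$. For small $\tau$ we conclude that $v=0$, and so $a=0$. We have proved that
\begin{equation}\label{poly}
Z(A,u)\ne0\quad\text{and}\quad\|\mu(u)\|_\infty\le\tau\qquad\text{whenever }\|u\|_\infty\le\tau^2 .
\end{equation}

\subsection{Errors of order $\gamma^2$}

Write $g(y)=(g_i(y_i))_i$, and now put $y=u+A\mu(u)$. In the polydisc of (\ref{poly}) we have $\|y\|_\infty\le(1+R)\tau$. Fix $\tau$ so small that the preceding arguments hold and that, on the disc of radius $2(1+R)\tau$, each $g_i$ is holomorphic with $|g_i'-1|\le1/(2R^2)$. From now on constants may depend on $\tau$, and $\gamma_1\le\tau^2/8$ is small.

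By (\ref{poly}) and Cauchy's estimate, $\|G\|\le\|G\|_\infty\le2/\tau$ for $\|u\|_\infty\le\tau^2/2$. Taylor's formula for $\log Z$ then gives
\[
\left|\av{e^{w\cdot(x-\mu)}}\right|\le e^{\|w\|^2/\tau}\qquad\text{for }\|u\|_\infty,\|w\|_\infty\le\tau^2/4 .
\]
Take $w=\zeta\mathbf e_i+zA\mathbf e_i$ with $|\zeta|\le\tau^2/4$ and $|z|\le\tau^2/(4\gamma)$. Lemma~\ref{cavity} applies with $c=(A\mu)_i$ and $\varepsilon=4\gamma/\tau^2$. Hence
\begin{equation}\label{mf2}
\mu=g(u+A\mu)+b(u),\qquad \|b(u)\|_\infty=O(\gamma^2)\quad\text{for }\|u\|_\infty\le\tau^2/4 .
\end{equation}
The function $b$ defined by this equation is holomorphic. So its Jacobian $b'$ satisfies $\|b'\|_\infty=O(\gamma^2)$ for $\|u\|_\infty\le\tau^2/8$.

Now let $\|u\|_\infty\le\gamma$. We have $(I-A)\mu=u+(g(y)-y)+b$ and $\|g(y)-y\|_\infty\le\|y\|_\infty/(2R^2)$. Therefore $\|\mu\|_\infty\le O(\gamma)+\frac12\|\mu\|_\infty$, so $\mu$ and $y$ are $O(\gamma)$. Then $g(y)-y=O(\gamma^2)$, which proves $\|u-(I-A)\mu\|_\infty=O(\gamma^2)$.

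Differentiating (\ref{mf2}) gives $(I-DA)G=D+b'$, where $D$ is diagonal with entries $g_i'(y_i)=1+O(\gamma)$. So $G$ is invertible, and in the norm $\|\cdot\|_\infty$,
\[
G^{-1}=(D+b')^{-1}(I-DA)=D^{-1}-A+O(\gamma^2).
\]
This completes the proof. \qed

\section{Diagrams of minimal degree}\label{appmin}

We prove Theorem~\ref{diag}(b) by factoring out a Gaussian weight. A similar resummation is used for the direct problem in \cite{Yi}.

Let $W$ be a small real symmetric matrix with zero diagonal, and $w$ a small real vector. Let $r(x)$ be the density of the Gaussian law $\mathcal N(w,I+W)$ with respect to $\mathcal N(0,I)$, and put $\Xi(W,w)=\log\E\,r(x)$. The relations $x_i^2=1+\alpha_ix_i$ reduce $\log r$ to $\frac12x^TAx+u\cdot x$ plus a constant, where $(A,u)=(W,w)$ to first order. So $(W,w)$ are local coordinates on the set of Ising models. By (\ref{entropy}), $S(M)-S(0)$ is the stationary value of $\Xi-\av{\log r}$, where the average is taken in the solution for $M$. This average involves only two moments, so it may be computed in $\mathcal N(0,I+M)$. It follows that $\Phi(M)$ is the stationary value in $(W,w)$ of
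\[
\Xi(W,w)+\mathrm{KL}\big(\mathcal N(0,I+M)\,\|\,\mathcal N(w,I+W)\big),
\]
where $\mathrm{KL}$ is the relative entropy.

Applying $\exp(\frac12\partial^TW\partial-w\cdot\partial)$ to the standard Gaussian density gives the classical Hermite expansion
\begin{equation}\label{herm}
\E\,r=\sum_{(n_{ij}),(l_i)}\ \prod_{i<j}\frac{W_{ij}^{n_{ij}}}{n_{ij}!}\ \prod_i\frac{w_i^{l_i}}{l_i!}\,\E\,\mathrm{He}_{n_i+l_i}(x_i),\qquad n_i=\sum_jn_{ij}.
\end{equation}
The averages of $\mathrm{He}_1,\dots,\mathrm{He}_4$ are $0$, $0$, $\alpha_i$ and $\alpha_i^2-2$. So in every monomial of $\E\,r$, and hence of $\Xi$, each degree $n_i+l_i$ is either zero or at least $d_i$. In particular $\Xi$ vanishes to third order at the origin.

Let $\mathfrak a$ be the ideal of power series in $M$ generated by the first derivatives of $\Xi$ at $(M,0)$. The relative entropy vanishes to second order at $y=(W-M,w)=0$, with a non-degenerate Hessian. The stationarity equation thus has the form $\nabla\Xi(M,0)+\mathcal H(M,y)y=0$, with $\mathcal H$ analytic and invertible near the origin. So the components of its solution lie in $\mathfrak a$, and
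\[
\Phi(M)-\Xi(M,0)\in\mathfrak a^2 .
\]

Let $\Gamma$ be a diagram as in part (b), and suppose that it occurs in an element of $\mathfrak a^2$. Then it contains two link-disjoint diagrams $\Gamma_1,\Gamma_2$, each obtained from a monomial of $\Xi$ by deleting one link or one factor $w_i$. Each has at least two links. Let $U$ be the set of sites of $\Gamma_1$. The degrees of $\Gamma_1$ on $U$ fall short of the $d_i$ by at most two in total. So at most two ends of the remaining links of $\Gamma$ lie in $U$. If $U$ does not contain all sites of $\Gamma$, this contradicts $3$-edge-connectivity. If it does, at most one link remains, which leaves no room for $\Gamma_2$.

Therefore $\Gamma$ has the same weight in $\Phi$ and in $\Xi(M,0)$. It is connected and has minimal degrees, so it is not a product of two or more non-constant monomials of (\ref{herm}). Its weight is thus $\prod_i\E\,\mathrm{He}_{d_i}(x_i)$, as claimed. \qed

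\end{document}
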